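# The Silence of a Masked MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An invalid-action mask is Boolean, yet the learning theory of masked MDPs assumes that every attempt reveals the exact linear score behind the mask. We remove this assumption. The learner sees only whether it has crashed, and it may crash at most $v$ times in $T$ episodes. We consider linear MDPs whose action sets are star-shaped around a known safe action and whose initial states are chosen by the environment. For every budget, dimension and convex prior set, we determine the order of the minimax regret as an explicit function of the axes of the prior. Without prior information, the regret in dimension $d$ is linear below $d-1$ crashes and has order $T^{(d-1)/(v+1)}$ from $d-1$ to $2d-3$ crashes. Its exponent then halves with every $d-1$ further crashes. When rewards and transitions are also unknown, $2d-3$ crashes are necessary and sufficient for regret $\widetilde O(\sqrt T)$. The same formula gives the value of a transferred version space, and the regret of contextual pricing with a bounded number of refusals.

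## 1 Introduction

When an action mask is too expensive to compute in advance, it has to be learnt by trying actions. Reboul, Croissant and Halconruy (2026) formalise this problem as a *masked MDP*: validity is the sign of an unknown linear score, and an invalid action ends the episode. Their learner observes the exact score of every attempt. Each mistake therefore yields a linear equation, and optimism makes at most $d$ mistakes.

Many feasibility checks return no score. A design passes or fails, and a load fits or does not. Each attempt then yields only an inequality, and the learner must cross the boundary to locate it. We call an invalid attempt a *crash*, and ask how much regret a given number of crashes can save.

Safe reinforcement learning has mostly relied on numerical feedback. With noisy scores, Amani et al. (2021) obtain regret $\widetilde O(\sqrt T)$ without violations. Wei et al. (2024) dispense with their known safe action, at the cost of $\widetilde O(\sqrt T)$ cumulative violation. Bennett et al. (2023) do consider binary labels, but obtain them from an offline oracle, without executing the action.

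The closest results come from pricing, where an offer above the buyer's value is refused. Kleinberg and Leighton (2003) obtain regret $\Theta(\log\log T)$ in one dimension, and Liu, Paes Leme and Schneider (2021) obtain $O(d\log\log T+d\log d)$ with linear contexts. The latter analysis allows roughly $O(d)$ refusals at each of its scales. Under a fixed budget, the constant hidden in this count enters the exponent of $T$, so it does not identify the rate. To our knowledge, that rate was unknown beyond one dimension.

After describing the setting, we give matching lower and upper bounds in Section 2, followed by a separation theorem for unknown dynamics. Section 3 presents the algorithm. Section 4 applies the result to transfer and to pricing.

### 1.1 Setting

Let $\mathcal S$ be a finite state space, whose size will play no role, and let $H$ be the horizon. We identify an action with its feature vector. The actions at $s$ form a compact subset $\Phi(s)$ of the unit ball of $\mathbb R^d$, where $d\ge2$. Rewards and transitions are linear:
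$$
r(x)=\langle x,\theta_r\rangle\in[0,1],\qquad P(x,s')=\langle x,\theta_P(s')\rangle .
$$
They are known to the learner, except in Section 2.3.

An action $x$ is valid if $\langle x,u^\star\rangle\ge0$. Otherwise it crashes, and the episode ends with no further reward. The score $\langle x,u^\star\rangle$ is never observed. The unknown $u^\star$ belongs to a known compact convex set $\mathcal C_0$. We describe this prior by the semi-axes $w_1\ge\dots\ge w_n>0$ of an $n$-dimensional ellipsoid containing it.

We borrow the following geometry from Amani et al. (2021).

**Assumption 1.1.** Each state has a known default action $o(s)\in\Phi(s)$, and there is a known $\gamma>0$ such that $\langle o(s),u\rangle\ge\gamma$ for all $u\in\mathcal C_0$. For every $x\in\Phi(s)$ and $\beta\in[0,1]$, the *retracted* action
$$
x^\beta:=(1-\beta)x+\beta o(s)
$$
belongs to $\Phi(s)$.

We say there is *no prior* if the learner knows only that $\|u^\star\|\le1$ and that $\langle o(s),u^\star\rangle\ge\gamma$ for every $s$. In that case, fix a state $s_0$ and rescale $u^\star$ so that $\langle o(s_0),u^\star\rangle=1$. This preserves the mask and the margin condition. We may therefore take $n=d-1$ and $w_1=\dots=w_n=1/\gamma$.

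## 2 Minimax mask learning from one bit

### 2.1 Learning under a crash budget

The number $T$ of episodes is known. As in Jin et al. (2020), the environment chooses each initial state $S_{t,1}$ and may use the past to do so. A fixed initial law is a special case. Let $V_1^\star$ be the optimal value under the true mask, and let $G_t$ be the reward collected in episode $t$. The regret is
$$
\mathscr R_T:=\mathbb E\sum_{t=1}^T\bigl(V_1^\star(S_{t,1})-G_t\bigr).
$$

Neither part of Assumption 1.1 can simply be dropped, even with unlimited crashes. Consider $2T$ doors with reward one and features $(1,\cos\varphi_j,\sin\varphi_j,0)/\sqrt2$, where $\varphi_j=\pi j/T$. The default $e_4$ has reward zero, and all actions lead to an absorbing state offering only the default. Under
$$
u^\star=\bigl(-\cos(\pi/(2T)),\ \cos\varphi_j,\ \sin\varphi_j,\ 1\bigr)/\sqrt3,
$$
door $j$ is the only valid door. For uniform $j$, any learner misses it with probability at least $1/2$, so its regret is at least $T/2$. The same holds if we add the segments from the default to the doors but set the last coordinate of $u^\star$ to zero.

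Under Assumption 1.1, the regret is governed by one quantity. An *allocation* is a vector $k$ of $n$ nonnegative integers with sum $v+1$. Write $I=\{i:k_i\ge1\}$ for its support, and $\nu_i=2^{k_i-1}$ for $i\in I$. The *price of silence* is
$$
\boxed{\ \mathfrak P_T(v,w):=\max_k\Bigl(T^{|I|}\prod_{i\in I}w_i^{\nu_i}\Bigr)^{1/\sum_{i\in I}\nu_i}.\ } \tag{1}
$$
It is homogeneous of degree one in $w$, and it is at least $w_1$. It also satisfies $\mathfrak P_{cT}\le c\,\mathfrak P_T$ for $c\ge1$.

### 2.2 Minimax regret bounds

We begin with a lower bound for each individual prior. Since masks are invariant under positive scaling, we normalise the first coordinate of the parameter.

**Theorem 2.1.** *Let $\mathcal C_0=\{1\}\times\mathcal K$, where $\mathcal K$ is a compact convex set of dimension $n\ge1$ in the unit ball of $\mathbb R^{d-1}$. Let $w$ be the semi-axes of its enclosing ellipsoid of least volume. For every $H\ge1$, $v\ge0$ and $T\ge v+1$, there are a masked linear MDP satisfying Assumption 1.1 with $\gamma=1/3$, and a rule for choosing initial states, with the following property. Any learner that, for each $u^\star\in\mathcal C_0$, crashes at most $v$ times with probability at least $1/2$ has*
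$$
\sup_{u^\star\in\mathcal C_0}\mathscr R_T\ \ge\ \frac{\mathfrak P_T(v,w)}{2^{13}\,n^{3/2}(v+1)^3}.
$$
*The MDP has at most $2n+1$ states, and the initial state depends only on the number of past crashes.*

The proof is in Appendix B.2. Its mechanism is already visible with two unknowns $\eta_1,\eta_2$, two crashes and a regret allowance $\rho$. One might hope to spend one crash on each unknown and obtain $\rho\approx\sqrt T$.

The first crash does locate $\eta_1$ to within about $1/\rho$. The environment then presents a state whose validity threshold is $\eta_1+\rho^{-1/2}\eta_2$. This threshold has uncertainty $\rho^{-1/2}$, which forces a second crash if $T\rho^{-1/2}\gg\rho$. Even its exact value would locate $\eta_2$ only to within $\rho^{-1/2}$. A state with threshold $\eta_2$ now forces a third crash. Hence two crashes require $\rho\gtrsim T^{2/3}$.

No environment can do substantially more harm than this.

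**Theorem 2.2.** *Under Assumption 1.1, for every $v\ge0$, Algorithm 1 crashes at most $v$ times on every run, and*
$$
\mathscr R_T\ \le\ Hv+\frac{90\,n^2(v+1)^2}{\gamma}\,H\,\mathfrak P_{HT}(v,w).
$$

Apart from the additive term $Hv$, the two bounds differ by a factor polynomial in $n$, $v$, $H$ and $1/\gamma$. This factor depends neither on $T$ nor on the axes.

**Corollary 2.3.** *Fix $d$, $H$, $v$ and $\gamma\le1/5$. Put $n=d-1$, and write $v+1=qn+j$ with $0\le j<n$. With no prior and at most $v$ crashes, the minimax regret is $\Theta(T^{\alpha(n,v)})$, where*
$$
\alpha(n,v)=\begin{cases}1,&q=0,\\[1mm] \dfrac{n}{2^{q-1}(n+j)},&q\ge1.\end{cases}
$$

*Proof.* Apply Theorem 2.2 with $w_i=1/\gamma$. Apply Theorem 2.1 with $\mathcal K$ the unit ball, dividing its parameters by $\sqrt2$. With equal axes, the exponent in (1) is the largest value of $|I|/\sum_i\nu_i$. This is one if $v+1\le n$. Otherwise, since $k\mapsto2^{k-1}$ is convex and increasing, the best allocation uses all $n$ coordinates as evenly as possible. ∎

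The first exponents are as follows.

| Budget $v$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $d=2$ | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 1/64 | 1/128 |
| $d=3$ | 1 | 2/3 | 1/2 | 1/3 | 1/4 | 1/6 | 1/8 |
| $d=4$ | 1 | 1 | 3/4 | 3/5 | 1/2 | 3/8 | 3/10 |

Reboul et al. (2026) draw initial states from a fixed law. Our upper bound covers that protocol, and the next result, proved in Appendix B.3, gives a lower bound for it.

**Proposition 2.4.** *In the setting of Corollary 2.3, the minimax regret under a fixed, known initial law is $\Omega\bigl(T^{2^{-\lfloor v/n\rfloor}}\bigr)$. In particular, $\alpha(n,v)$ remains the exact exponent whenever $v<n$ or $n$ divides $v+1$.*

### 2.3 Separation theorem

Suppose now that $\theta_r$ and $\theta_P$ are unknown. A valid action $x$ returns a next state and a random reward in $[0,1]$ with mean $r(x)$. We impose the usual normalisation, up to a constant: $\|\theta_r\|\le3\sqrt d$, and $\|\sum_{s'}f(s')\theta_P(s')\|\le3\sqrt d$ whenever $\|f\|_\infty\le1$.

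The separation theorem of Reboul et al. (2026) assumes that the analysis of the underlying learner survives its interaction with the mask. Our control of the mask holds against arbitrary planners, so we need no such hypothesis.

**Theorem 2.5.** *Under Assumption 1.1, with unknown rewards and transitions, there is a learner that crashes at most $v$ times on every run and satisfies*
$$
\mathscr R_T\le H(2v+1)+\widetilde O\left(\sqrt{(v+1)d^3H^4T}+\frac{dHn^2(v+1)^2}{\gamma}\,\mathfrak P_{HT}(v,w)\right),
$$
*where $\widetilde O$ hides logarithms of $dHT$. With no prior and fixed $d$, $H$ and $\gamma\le1/5$, regret $\widetilde O(\sqrt T)$ is attainable if and only if $v\ge2d-3$.*

The learner replaces the planner of Algorithm 1 with LSVI-UCB (Jin et al., 2020), restarted after each crash. We defer the proof to Appendix B.4.

## 3 Planned retraction

Our algorithm plans with all actions that were still possibly valid at the last crash, following the action optimism of Reboul et al. (2026). It then retracts the proposed action towards the default. Hutchinson et al. (2024) likewise choose an optimistic direction and then scale it back. Here the retraction must leave some risk of crashing, since an action certified to be valid teaches nothing about the mask.

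We measure this risk by volumes of enlarged version spaces at several scales. That device, the use of small caps, and the slab estimate in our proof come from Liu et al. (2021). The new ingredient is a choice of scales and weights that counts crashes with no loss.

Put $N=HT$ and $\mathfrak P=\mathfrak P_N(v,w)$, and define
$$
R:=\frac{4e^2n^2}{\gamma}\,\mathfrak P,\qquad M_i:=\ln\frac{\gamma R}{4n^2w_i}=2+\ln\frac{\mathfrak P}{w_i}.
$$
Thus $2\le M_1\le\dots\le M_n$. Consider the table whose $i$-th row is
$$
M_i-\ln N,\quad M_i,\quad 2M_i,\quad 4M_i,\quad\dots \tag{2}
$$
Let $\lambda$ be its $(v+1)$-th smallest entry, counted with multiplicity. Let $J$ be the number of integers $j\ge0$ with $2^jM_1<\lambda$. We use the following $J+1$ *levels* $\ell$, with weights $c_\ell$:

- the level $\lambda+\ln N$, with weight $1$;
- the levels $2^{-j}\lambda$, with weights $2^j$, for $0\le j<J$.

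Level $\ell$ has tolerance $z_\ell:=\gamma Re^{-\ell}/(4n)$.

Let $B$ be the unit ball of the $n$-dimensional subspace parallel to the enclosing ellipsoid. All volumes below are $n$-dimensional. The version space with tolerance $z$ is
$$
\mathcal V(z):=\left\{u\in\mathcal C_0\oplus zB:\ \begin{array}{ll}\langle y,u\rangle\ge-z&\text{for every valid action }y\text{ played so far},\\ \langle y,u\rangle\le z&\text{for every action }y\text{ that has crashed}\end{array}\right\},
$$
where $\oplus$ is the Minkowski sum. It is compact and convex, and it contains $u^\star+zB$.

> **Algorithm 1 (optimism with retraction).**
>
> 1. At the start, and after each crash, begin a new *phase*. Freeze $\mathcal W(z):=\mathcal V(z)$, and set
> $$\widehat\Phi(s):=\Bigl\{x\in\Phi(s):\max_{u\in\mathcal W(0)}\langle x,u\rangle\ge0\Bigr\}.$$
> Compute an optimal policy for the unmasked MDP with action sets $\widehat\Phi$.
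> 2. At each step, let $x$ be the action proposed by this policy. Find the least $\beta\in[\min\{1,R/N\},1]$ such that, at every level $\ell$,
> $$\operatorname{vol}\bigl\{u\in\mathcal V(z_\ell):\langle x^\beta,u\rangle<-z_\ell\bigr\}\le\frac{\beta}{2R}\operatorname{vol}\mathcal W(z_\ell).\tag{3}$$
> 3. Play $x^\beta$ and update $\mathcal V$.

**Proposition 3.1.** *Consider any adaptively chosen sequence of at most $N$ states $s$ and proposals $x\in\widehat\Phi(s)$. Rule (3) is well defined and produces at most $v$ crashes. The retractions of the valid steps satisfy*
$$
\sum\beta\ \le\ \Sigma:=90\,n^2(v+1)^2\,\mathfrak P_N(v,w)/\gamma .
$$

The proof, in Appendix B.1, uses the potential
$$
\Psi:=\sum_\ell c_\ell\ln\frac{\operatorname{vol}\mathcal W(z_\ell)}{\operatorname{vol}(z_\ell B)}\ \ge0. \tag{4}
$$
The weights make the progress at different levels telescope, so that every crash lowers $\Psi$ by at least $\lambda$. The partial sums of the rows of (2) reproduce (1), and this makes the initial potential smaller than $(v+1)\lambda$.

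*Proof of Theorem 2.2.* Let $\widehat V_h$ be the planner's values. Since $\widehat\Phi(s)$ contains every valid action, $\widehat V_h\ge V_h^\star$. The function $Q_h(x)=r(x)+\sum_{s'}P(x,s')\widehat V_{h+1}(s')$ is linear, and it takes values in $[0,H]$ on all actions. For the proposal $x$ at $s$, it follows that
$$
\widehat V_h(s)-Q_h(x^\beta)=\beta\bigl(Q_h(x)-Q_h(o(s))\bigr)\le H\beta .
$$
A crash forfeits at most $H$. Telescoping within each episode and taking expectations gives $\mathscr R_T\le Hv+H\Sigma$. ∎

## 4 Applications to transfer and pricing

### 4.1 The value of a transferred version space

Reboul et al. (2026) transfer knowledge between tasks by enlarging the source version space and using it as the next prior. They evaluate this procedure experimentally. Under Boolean feedback, Theorems 2.1 and 2.2 determine its worst-case value.

If the source is known and the target lies within distance $\varepsilon$ of it, all axes equal $\varepsilon$ and
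$$
\mathfrak P_T=\varepsilon\,T^{\alpha(n,v)}.
$$
Thus a fixed transfer radius scales the regret without changing its exponent.

A partially learnt source behaves differently. With one unknown direction, one direction known to accuracy $\varepsilon\le1$, and a budget of one crash,
$$
\mathfrak P_T\bigl(1,(1,\varepsilon)\bigr)=\max\bigl\{\sqrt T,\ T\sqrt\varepsilon\bigr\}.
$$
The second direction on its own would cost at most $T\varepsilon$, which suggests that accuracy $T^{-1/2}$ should suffice. In fact, accuracy $1/T$ is needed to recover regret $\sqrt T$, because the error in the transferred direction contaminates the measurement of the unknown one.

### 4.2 Pricing with few refusals

In contextual pricing, a buyer has value $\langle a_t,\eta\rangle\ge0$, where the contexts $a_t$ and the unknown $\eta$ lie in the unit ball of $\mathbb R^n$. The seller posts a price and learns whether it is accepted. Regret is total value minus revenue.

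**Corollary 4.1.** *For fixed $n$ and $v$, the minimax regret against adaptive contexts with at most $v$ refusals is $\Theta(T^{\alpha(n,v)})$.*

*Proof.* Represent price $p$ by $(-p,a_t)/3$, take $u^\star=(1,\eta)$, and use $p=-2$ as the default. Propose the largest value consistent with $\mathcal W(0)$, and retract it by (3). A sale loses at most $3\beta$, and a refusal loses at most one. Negative prices can be raised to zero, which always sells. Proposition 3.1, whose proof does not use finiteness of $\mathcal S$, gives the upper bound. For the lower bound, apply Lemma B.2 to the cube $[0,n^{-1/2}]^n$ with $\delta=1/(16(v+1))$. ∎

## 5 Conclusion

A linear mask can be learnt from its Boolean output with a number of crashes independent of $T$. Formula (1) gives the resulting regret for every budget and prior shape, and this cost adds to that of learning the dynamics.

Three questions remain. Under a fixed initial law, our exponents match only for the budgets listed in Proposition 2.4. We have not optimised the polynomial factors in $n$, $v$, $H$ and $1/\gamma$. Finally, our algorithm uses exact volumes and optimistic planning, and we make no claim about its running time.

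# Appendix

Appendix A recalls the notation. Appendix B proves the guarantee of the retraction rule, the two lower bounds and the separation theorem.

## A Notations

| Symbol | Meaning |
|---|---|
| $T$, $H$, $N$ | number of episodes, horizon, $HT$ |
| $v$ | crash budget |
| $o(s)$, $\gamma$, $x^\beta$ | default action, its margin, retracted action |
| $\mathcal C_0$, $w_1,\dots,w_n$ | prior set, semi-axes of an enclosing ellipsoid |
| $k$, $I$, $\nu_i$ | allocation, its support, $2^{k_i-1}$ |
| $\mathcal V(z)$, $\mathcal W(z)$ | current and frozen version spaces with tolerance $z$ |
| $t_+$ | $\max\{t,0\}$ |

## B Proofs

### B.1 Proof of Proposition 3.1

For each proposal $x$, fix $\bar u\in\mathcal W(0)$ with $\langle x,\bar u\rangle\ge0$. Assumption 1.1 gives
$$
\langle x^\beta,\bar u\rangle\ge\beta\gamma. \tag{5}
$$

**The rule is well defined.** At $\beta=1$, the set on the left of (3) is empty, because $\langle o(s),u\rangle\ge\gamma-z$ on $\mathcal C_0\oplus zB$. By (5), the affine function $\langle x^\beta,\cdot\rangle$ is not identically $-z_\ell$ on the affine hull of the ellipsoid. Its level set at $-z_\ell$ therefore has volume zero. By dominated convergence, the left side of (3) is continuous in $\beta$.

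Hence a least feasible $\beta$ exists. If it exceeds $\min\{1,R/N\}$, then (3) is an equality at some level.

**Each crash lowers the potential by at least $\lambda$.** Suppose that $y=x^\beta$ crashes, and put $\mu=\ln(R/\beta)$. Since $\beta<1$, we have $\beta\ge R/N$. By (5), we also have $\beta\gamma\le\langle y,\bar u-u^\star\rangle\le2w_1$. Therefore
$$
M_1\le\mu\le\ln N. \tag{6}
$$

We use an elementary fact. If an affine function has range of length $D>0$ on an $n$-dimensional convex body, then its density under the uniform law is at most $n/D$. Indeed, the body contains the two cones joining any level section to a minimiser and a maximiser of the function.

On $\mathcal W(z_\ell)$, the range of $\langle y,\cdot\rangle$ has length at least $\beta\gamma$. The slab $|\langle y,u\rangle|\le z_\ell$ thus occupies a fraction at most $2nz_\ell/(\beta\gamma)$ of this body. The next frozen set $\mathcal W'(z_\ell)$ lies in the union of this slab and the cap in (3). Consequently,
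$$
\frac{\operatorname{vol}\mathcal W'(z_\ell)}{\operatorname{vol}\mathcal W(z_\ell)}\le\frac{\beta}{2R}+\frac{2nz_\ell}{\beta\gamma}=\frac{e^{-\mu}+e^{\mu-\ell}}2 .
$$
The ratio is also at most one. The logarithm of the volume therefore falls by at least
$$
\bigl(\min\{\mu,\ell-\mu\}\bigr)_+=(\ell-\mu)_+-(\ell-2\mu)_+ .
$$

By (6), the level $\lambda+\ln N$ contributes at least $\min\{\mu,\lambda\}$ to the decrease of $\Psi$. The other levels contribute at least
$$
\sum_{j=0}^{J-1}\Bigl[(\lambda-2^j\mu)_+-(\lambda-2^{j+1}\mu)_+\Bigr]=(\lambda-\mu)_+,
$$
because $2^J\mu\ge2^JM_1\ge\lambda$. The two contributions sum to $\lambda$.

**The initial potential is less than $(v+1)\lambda$.** Apply the inequality $(a+b)^2\le(1+n)a^2+(1+1/n)b^2$ to support functions. It shows that $\mathcal C_0\oplus zB$ lies in an ellipsoid with squared semi-axes $(1+1/n)(z^2+nw_i^2)$. Moreover,
$$
1+nw_i^2/z^2\le(1+1/n)\max\{1,nw_i/z\}^2 .
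$$
Since $(1+1/n)^n\le e$ and $nw_i/z_\ell=e^{\ell-M_i}$, we obtain
$$
\ln\frac{\operatorname{vol}(\mathcal C_0\oplus z_\ell B)}{\operatorname{vol}(z_\ell B)}\le1+\sum_{i=1}^n(\ell-M_i)_+ .
$$
The weights $c_\ell$ sum to $2^J$. The initial potential thus satisfies
$$
\Psi_0\le2^J+\sum_i\bigl(\lambda-(M_i-\ln N)\bigr)_++\sum_i\sum_{j\ge0}(\lambda-2^jM_i)_+=2^J+(v+1)\lambda-X,
$$
where $X$ is the sum of the $v+1$ smallest entries of table (2).

The rows are nondecreasing, so these entries can be chosen as the first $k_i$ entries of row $i$, for some allocation $k$. For $k_i\ge1$, these entries sum to $\nu_iM_i-\ln N$. Hence
$$
X=2\sum_{i\in I}\nu_i+\Bigl[\sum_{i\in I}\nu_i\ln\frac{\mathfrak P}{w_i}-|I|\ln N\Bigr]\ge2\sum_{i\in I}\nu_i,
$$
because the bracket is nonnegative by (1). In particular, $X>0$, and so $\lambda>0$.

If $J\ge1$, the first $J+1$ entries of row one are below $\lambda$, so $k_1\ge J+1$. In all cases, $J\le v$ and $\sum_{i\in I}\nu_i\ge2^J$. It follows that $\Psi_0<(v+1)\lambda$. Since $\Psi\ge0$, there are at most $v$ crashes.

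**Total retraction.** The steps with $\beta=\min\{1,R/N\}$ contribute at most $R$. Charge every other valid step to a level at which (3) is an equality. This step removes volume $\frac\beta{2R}\operatorname{vol}\mathcal W(z_\ell)$ from $\mathcal V(z_\ell)$. The retractions charged to one level during one phase therefore sum to at most $2R$.

There are at most $v+1$ phases and at most $v+1$ levels. Thus $\sum\beta\le3(v+1)^2R\le\Sigma$. ∎

### B.2 Proof of Theorem 2.1

The first lemma spreads uncertainty evenly over successive measurements. It adapts the pairwise elimination of the geometric mean decomposition (Jiang et al., 2005) so that the measurement vectors lie in the simplex.

**Lemma B.1.** *Let $(\omega_i)_{i\in I}$ be positive numbers with geometric mean $\bar\omega$. There are probability vectors $a_1,\dots,a_{|I|}$ and vectors $\xi_1,\dots,\xi_{|I|}$ in $\prod_{i\in I}[-\omega_i,\omega_i]$ such that*
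$$
\langle a_{c'},\xi_c\rangle=0\quad\text{for }c'<c,\qquad\langle a_c,\xi_c\rangle\ge\bar\omega/2 .
$$

*Proof.* We maintain a list of vectors in the box. They have disjoint supports and are orthogonal to all the $a_c$ already chosen. Each has a distinguished coordinate, its pivot, whose value is positive. The pivot values have geometric mean $\bar\omega$. Initially the list is $(\omega_ie_i)_{i\in I}$.

While at least two vectors remain, choose distinct $f,f'$ with pivots $i,j$ and pivot values $\sigma\le\bar\omega\le\sigma'$. Set
$$
a_c=\frac{e_i+(\bar\omega/\sigma')e_j}{1+\bar\omega/\sigma'},\qquad\xi_c=f'.
$$
Then $\langle a_c,\xi_c\rangle\ge\bar\omega/2$. Replace $f$ and $f'$ with $(\sigma/\bar\omega)f'-f$, using pivot $j$. This vector lies in the box, is orthogonal to $a_c$, and has pivot value $\sigma\sigma'/\bar\omega$. The other vectors vanish at $i$ and $j$, so all invariants persist.

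The last remaining vector has pivot value $\bar\omega$. Take it as $\xi_{|I|}$, and take the basis vector of its pivot as $a_{|I|}$. ∎

Consider now a search game of $T$ rounds. A vector $\eta$ is uniform on a box with sides $b_1\ge\dots\ge b_n>0$. In each round, the learner sees a probability vector $a$, called a context, and names a number $p$. It crashes if $p>\langle a,\eta\rangle$. Otherwise it incurs the unobserved *gap* $\langle a,\eta\rangle-p$.

**Lemma B.2.** *Let $T'=\lfloor T/(v+1)\rfloor\ge1$ and $\rho=\mathfrak P_{T'}(v,b)$. Suppose that $0<\delta\le1/(v+1)$ and $b_1\le\delta\rho$. There is a list of $v+1$ contexts such that, if each is shown until a crash occurs, every learner satisfies*
$$
\mathbb P\bigl(\text{at most }v\text{ crashes, and total gap}\le\delta^2\rho\bigr)\le4(v+1)\delta .
$$

*Proof.* By conditioning on its random seed, we may assume that the learner is deterministic. Put $g=\delta^2\rho$, $\bar\omega=\rho/T'$ and $m_i=\ln(\rho/b_i)\ge0$.

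**The contexts.** Let $k$ attain the maximum defining $\rho$. Every allocation satisfies
$$
\sum_{i\in I}\nu_im_i\ge|I|\ln T', \tag{7}
$$
and $k$ gives equality.

We claim that $2^{k_i-2}m_i\le\ln T'$ whenever $k_i\ge2$. Suppose this fails for some $i$. Equality in (7) provides $i'\in I$ with $\nu_{i'}m_{i'}\le\ln T'$, and necessarily $i'\ne i$. Moving one unit from $k_i$ to $k_{i'}$ preserves the support and strictly lowers the left side of (7). This is a contradiction.

Define $\omega_{i,j}=\rho\exp(-2^jm_i)$. Then $\omega_{i,0}=b_i$ and $\omega_{i,j+1}=\omega_{i,j}^2/\rho$. By the claim,
$$
\bar\omega\le\omega_{i,j}\le\delta\rho\qquad\text{for }0\le j\le k_i-2. \tag{8}
$$
By equality in (7), the numbers $\omega_i:=\omega_{i,k_i-1}$, for $i\in I$, have geometric mean $\bar\omega$.

The first part of the list contains $k_i-1$ copies of $e_i$ for each $i\in I$. The second part contains the contexts of Lemma B.1 for $(\omega_i)$, extended by zero outside $I$. The list has length $v+1$.

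Call the rounds spent on one entry a *block*. A block is *good* if it ends in a crash within $T'$ rounds. For the $j$-th copy of $e_i$ in the first part, we also require that the interval of consistent values of $\eta_i$ then has length at least $\omega_{i,j}$.

If every block is good, there are $v+1$ crashes within $T$ rounds. It therefore suffices to show, for each block, that the following event has probability at most $4\delta$: this block is the first that is not good, and its gap is at most $g$.

Given the history before a block, the learner's guesses until its next crash follow a fixed sequence $p_1,\dots,p_{T'}$. Write $Y=\langle a,\eta\rangle$. If none of these guesses crashes and their total gap is at most $g$, then
$$
\max_tp_t\le Y\le\max_tp_t+\delta^2\bar\omega. \tag{9}
$$

**Blocks of the first part.** Condition on a history of good blocks. Then $\eta$ is uniform on a sub-box, and $Y$ is uniform on an interval of length $L\ge\omega$, where $\omega$ is one of the numbers in (8). Event (9) has probability at most $\delta^2$.

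The index of the first crash divides the values of $Y$ that lead to a crash into intervals, which we call cells. Let $E$ be the set of values whose cell is shorter than $\omega^2/\rho$ and whose gap is at most $g$.

Fix $y\in E$, and consider the cells meeting $E\cap(-\infty,y-\delta L]$. Except possibly for the first, each has as its left endpoint a distinct guess. When $Y=y$, that guess is made before the crash and contributes at least $\delta L$ to the gap. There are thus at most $1+g/(\delta L)$ such cells. Letting $y$ approach $\sup E$ gives
$$
\mathbb P(Y\in E)\le\delta+\frac{\omega^2}{\rho L}\Bigl(1+\frac g{\delta L}\Bigr)\le3\delta .
$$
The total probability for this block is at most $4\delta$.

**Blocks of the second part.** Condition on a good first part. Then $\eta$ is uniform on a box whose $i$-th side is at least $\omega_i$, for each $i\in I$.

The history before the block of $a_c$ depends on $\eta$ only through the values $\langle a_{c'},\eta\rangle$ with $c'<c$. It is therefore constant on each line $\eta_0+t\xi_c$. On such a line, (9) confines $t$ to an interval of length at most $2\delta^2$.

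Rescale the box to the unit cube. The image $\xi$ of $\xi_c$ satisfies $\|\xi\|_1\le|I|$. The projection of the cube onto $\xi^\perp$ has volume $\|\xi\|_1/\|\xi\|_2$. By Fubini's theorem, the event in question has probability at most
$$
2\delta^2\|\xi\|_1\le2\delta^2(v+1)\le2\delta .
$$
A union bound over the blocks finishes the proof. ∎

**Embedding the game in a masked MDP.** Let $e_1,\dots,e_n\in\mathbb R^{d-1}$ be the orthonormal axes of the least-volume ellipsoid containing $\mathcal K$. By John's theorem (John, 1948), this ellipsoid, shrunk by a factor $n$ about its centre, lies in $\mathcal K$. Hence $\mathcal K$ contains a box along these axes with sides $b_i=w_i/n^{3/2}$. Draw $\eta$ uniformly from this box, and set $u^\star=(1,\eta)$.

For each context $a$ among $e_1,\dots,e_n$ and the list of Lemma B.2, create a state with actions
$$
\{(-p,a)/3:\ -2\le p\le2\}.
$$
The default is $p=-2$, whose score is at least $1/3$ throughout $\mathcal C_0$. Action $p$ has reward $(p+2)/4$. It leads to an absorbing state whose only action is $(2,e_1)/3$, with reward zero.

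Put $\mathbf 1=\sum_ie_i$. Since $\langle a,\mathbf 1\rangle=1$, this MDP is linear: take $\theta_r=(-3/4,\tfrac32\mathbf 1)$, and let $\theta_P$ equal $(0,3\mathbf 1)$ at the absorbing state and zero elsewhere.

Action $p$ is valid exactly when $p\le\langle a,\eta\rangle$. Each episode is therefore one round of the search game. A valid episode has regret equal to a quarter of its gap, and a crash has regret at least $1/4$.

Take $\delta=1/(16(v+1))$ and $\rho=\mathfrak P_{T'}(v,b)$. There are two cases.

- If $b_1\le\delta\rho$, apply Lemma B.2. The learner respects its budget with probability at least $1/2$, so the total gap exceeds $\delta^2\rho$ with probability at least $1/4$. The average regret is at least $\delta^2\rho/16$.
- If $b_1>\delta\rho$, always start at the state of $e_1$. Whatever the first action $p$, we have $\langle e_1,\eta\rangle\notin[p,p+b_1/2]$ with probability at least $1/2$. Since $b_1\le2$, the first episode has average regret at least $b_1/16\ge\delta^2\rho/16$.

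Finally, $T'\ge T/(2(v+1))$ gives $\rho\ge\mathfrak P_T(v,w)/(2(v+1)n^{3/2})$. The supremum over $u^\star$ dominates the average, which proves the theorem. ∎

### B.3 Proof of Proposition 2.4

Use the preceding MDP with $\mathcal K$ the unit ball, so that $b_i=n^{-3/2}$. Draw each initial state uniformly among the states of $e_1,\dots,e_n$. Put
$$
v'=\lfloor v/n\rfloor,\qquad T_0=\lfloor T/(2n)\rfloor,\qquad\delta=\frac1{32n(v'+1)},\qquad\rho=n^{-3/2}\Bigl\lfloor\frac{T_0}{v'+1}\Bigr\rfloor^{2^{-v'}}.
$$
With probability $1-o(1)$, each of these states is drawn at least $T_0$ times.

Fix $i$. Condition on such a sequence of initial states, and on all coordinates of $\eta$ other than $\eta_i$. The first $T_0$ visits to the state of $e_i$ form a one-dimensional search game. For large $T$, Lemma B.2 applies with budget $v'$. Thus, with probability at least $1-4(v'+1)\delta$, these visits produce more than $v'$ crashes or a gap above $\delta^2\rho$.

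If there are at most $v$ crashes in total, some state has at most $v'$ of them. A union bound shows that the probability of at most $v$ crashes and total gap at most $\delta^2\rho$ is at most $1/8+o(1)$. The regret is therefore $\Omega(\rho)$. When $v<n$ or $n$ divides $v+1$, we have $2^{-v'}=\alpha(n,v)$. ∎

### B.4 Proof of Theorem 2.5

**The learner.** A crash ends an episode, so phases consist of whole episodes. The sets $\widehat\Phi(s)$ are fixed throughout a phase.

Before each episode, set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, let $(y_\tau,r_\tau,S'_\tau)$ be the actions actually played at step $h$ in earlier episodes of the phase, with their observed rewards and next states. Define
$$
\Lambda_h=\mathrm{Id}+\sum_\tau y_\tau y_\tau^\top,\qquad\widehat\theta_h=\Lambda_h^{-1}\sum_\tau y_\tau\bigl(r_\tau+\widehat V_{h+1}(S'_\tau)\bigr),
$$
$$
\widehat V_h(s)=\operatorname{clip}_{[0,H]}\max_{x\in\widehat\Phi(s)}\Bigl(\langle x,\widehat\theta_h\rangle+\kappa\|x\|_{\Lambda_h^{-1}}\Bigr).
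$$
Here $\kappa=CdH\sqrt{\ln(2dHT)}$ for a sufficiently large absolute constant $C$. The learner proposes a maximiser and retracts it by (3). Proposition 3.1 gives at most $v$ crashes and $\sum\beta\le\Sigma$.

**Confidence bounds.** Write
$$
Q_h(x)=r(x)+\sum_{s'}P(x,s')\widehat V_{h+1}(s')=\langle x,\theta_h\rangle.
$$
Then $\|\theta_h\|\le6H\sqrt d$, and $Q_h\in[0,2H]$ on all actions.

We use Lemma D.4 of Jin et al. (2020). Let $y_\tau$ be predictable vectors of norm at most one, and let $Z_\tau$ be adapted outcomes. Consider a class of functions bounded by $F$, with uniform $\epsilon$-covering number $\mathcal N$. With probability at least $1-\delta$, for every $t$ and every $f$ in the class,
$$
\Bigl\|\sum_{\tau\le t}y_\tau\bigl(f(Z_\tau)-\mathbb E[f(Z_\tau)\mid\mathcal F_{\tau-1}]\bigr)\Bigr\|_{\Lambda^{-1}}^2\le4F^2\Bigl(\frac d2\ln(t+1)+\ln\frac{\mathcal N}{\delta}\Bigr)+8t^2\epsilon^2,
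$$
where $\Lambda=\mathrm{Id}+\sum_{\tau\le t}y_\tau y_\tau^\top$.

Condition on the start of a phase. Apply this bound to $Z_\tau=(r_\tau,S'_\tau)$ and the functions $(r,s')\mapsto r+\widehat V_{h+1}(s')$, with $F=2H$. Replace all features from the crash onwards by zero. They remain predictable because $u^\star$ is fixed.

The function $\widehat V_h$ is determined by $\widehat\theta_h$ and $\kappa^2\Lambda_h^{-1}$. Their Euclidean and Frobenius norms are at most $2HT$ and $\kappa^2\sqrt d$. Perturbing them by $\Delta$ and $\Delta'$ changes $\widehat V_h$ by at most $\|\Delta\|+\|\Delta'\|_F^{1/2}$. For $\epsilon=1/T$, we therefore have $\ln\mathcal N=O(d^2\ln(2dHT\kappa))$.

The error $\|\widehat\theta_h-\theta_h\|_{\Lambda_h}$ is at most $\|\theta_h\|$ plus the norm of the noise sum above. Take $\delta=1/(HT)$ and a union bound over $h$. For large enough $C$, with probability at least $1-1/T$, throughout the phase,
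$$
\|\widehat\theta_h-\theta_h\|_{\Lambda_h}\le\kappa\qquad\text{for all }h. \tag{10}
$$
The expected number of episodes in which (10) fails is thus at most $v+1$.

**Regret.** Whether (10) holds is determined before the episode starts. When it holds, backward induction gives $\widehat V_h\ge V_h^\star$. For the proposal $x$ at $s$ and the played action $y=x^\beta$, we also have
$$
\widehat V_h(s)\le Q_h(x)+2\kappa\|x\|_{\Lambda_h^{-1}}\le Q_h(y)+2\kappa\|y\|_{\Lambda_h^{-1}}+(2H+4\kappa)\beta,
$$
since $\|x-y\|\le2\beta$ and $\Lambda_h\succeq\mathrm{Id}$.

For each phase and step, the terms $\ln(1+\|y\|^2_{\Lambda_h^{-1}})$ telescope to a log-determinant. Hence $\sum\|y\|^2_{\Lambda_h^{-1}}\le2d\ln(1+T)$.

Now telescope the values within each episode. Charge $H$ for every crash and for every episode violating (10). The Cauchy–Schwarz inequality gives
$$
\mathscr R_T\le H(2v+1)+(2H+4\kappa)\Sigma+2\kappa H\sqrt{2d(v+1)T\ln(1+T)},
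$$
which is the stated bound.

Finally, suppose there is no prior. Since $\alpha(d-1,2d-3)=1/2$, a budget of $2d-3$ suffices for regret $\widetilde O(\sqrt T)$. The MDP of Appendix B.2 satisfies the normalisation of Section 2.3. On it, any smaller budget forces regret $\Omega(T^{(d-1)/(2d-3)})$, even with known dynamics, and this exponent exceeds $1/2$. ∎
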